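# Two Clocks for Harm: Optimal Detection Delay for Anytime-Valid Risk Monitoring under Adaptive Refresh

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that is upgraded while it runs needs an alarm that ignores harmless changes and catches harmful ones, with lifetime false-alarm probability at most $\delta$. We determine how fast such an alarm can be. Let $I$ be the Kullback–Leibler divergence of the harmful law from the benign law it replaces, and let $J\le I$ be its divergence from the nearest acceptable law. Suppose harm begins by query $N$, after fewer than $S$ undeclared benign changes, any number of declared ones, and a stationary stretch of $\log^2(N/\delta)$ queries. Our *two-clock theorem* shows that the optimal mean delay is
$$\frac{\log(N/S)}{I}+\frac{\log(S/\delta)}{J}.$$
The remainder is $o(\log(N/\delta))$ on general observation spaces, and $O(\log\log(N/\delta))$ on finite ones when $I<\infty$. One never-reset betting process attains this delay without knowing either law, $N$ or $S$. It assigns its error budget to patterns in the data, according to how often each has occurred. For binary misses we also show that every monitor that is monotone in the misses needs $\log(N/\delta)/J$ queries, which can be larger by any factor. Finally, we find the optimal delay when benign drift is fixed in advance. Guarding against a single history-selected change can cost strictly more than guarding against unlimited drift of that kind.

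## 1 Introduction

**Motivating application.** Dubey and Huo (2026) monitor a question-answering service whose model, retriever and threshold are replaced during deployment. Each configuration comes with an *allowance*, an upper bound on the rate at which its answer sets miss the true answer. They show that a single betting process controls false alarms across all replacements. The operator also needs to know how long a harmful configuration will go unnoticed.

**The challenge.** A lifetime error budget makes an old monitor slow. For harm beginning at query $\nu$, the mean-delay bound of Dubey and Huo is about $\{2\log\nu+\log(1/\delta)\}/J$ at best, and they leave the lower bound open. In one of their experiments, detection falls from $.41$ to $.03$ as the onset moves from query 1,000 to query 90,000, with the allowance also growing. Harm just above the allowance has a small $J$, even when it looks very different from the preceding traffic. A change detector would notice the difference quickly, but it would also fire on harmless changes.

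**Problem formulation.** We seek the smallest mean delay among all monitors that keep their false-alarm budget under every history-selected sequence of acceptable laws.

**State of the art.** Sequential risk monitors tolerate harmless change (Podkopaev and Ramdas, 2022; Timans et al., 2025; Dubey and Huo, 2026), and the late-onset bounds we know for this problem run at rate $J$ or slower. The faster rate $I$ is known to be optimal when the null hypothesis is that nothing changes (Bhattacharyya and Ramdas, 2026; Saha and Ramdas, 2026). To our knowledge, no earlier result determines how the two rates combine.

**What we propose.** *Pattern spending* summarizes recent queries by pairs of histograms. Each pair owns a share of the error budget and releases a decreasing part of it whenever it occurs. Familiar traffic therefore spends almost nothing, and unfamiliar traffic finds its share intact.

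**Advantages of the proposed method.** The age of the deployment is paid for at rate $I$. Only the confidence level and the undeclared changes are paid for at rate $J$. For fixed $\delta$ and $S$, the leading delay is $(\log N)/I$, which is the optimum for detectors that may fire on any change. In that regime, immunity to harmless change is free to first order.

**What is inherited, what we use, and what is new.** The deployment model and the composition with certificates are due to Dubey and Huo, as is the form of our wealth process, a mixture of bets that are never discarded. We use universal portfolios (Cover and Ordentlich, 1996) and the change-of-measure method of Lai (1998). Saving budget on conservative nulls is an idea from online multiple testing (Tian and Ramdas, 2021). The spending rule, the two-clock law with its converse, and the law for scheduled drift are new.

**Organization.** Section 2 states the problem, Section 3 the monitor and Section 4 the results. Section 5 evaluates the formulas. Proofs are in Appendix A and related work is in Appendix B.

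## 2 Problem formulation

**One query.** Query $t$ produces a record $Z_t$ in a standard Borel space $\mathcal Z$. The record may include the question, the scores and the label. Its loss is $M_t=\ell(Z_t)\in[0,1]$, for example a miss indicator. We assume that some record $z_0$ has loss zero.

**What is known, and when.** Let $\mathcal F_{t-1}\subseteq\mathcal F_t^{\rm pre}\subseteq\mathcal F_t$ be the information after query $t-1$, just before query $t$, and after query $t$. The allowance $b_t\in(0,1)$ is $\mathcal F_t^{\rm pre}$-measurable. Write $P_t$ for the conditional law of $Z_t$ given $\mathcal F_t^{\rm pre}$.

Between two queries the operator may *declare* a refresh. A *silent switch* is a time at which $P_t\ne P_{t-1}$ and no refresh is declared. A *monitor* is a stopping time $\tau$ that sees the records, allowances and declarations, and may use an independent random seed.

**The deployment null.** The null hypothesis is
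$$\mathbb E[M_t\mid\mathcal F_t^{\rm pre}]\le b_t\quad\text{for all }t. \tag{1}$$
A monitor is *$\delta$-valid* if $\mathbb P(\tau<\infty)\le\delta$ for every deployment satisfying (1).

**Two divergences.** Fix $b\in(0,1)$, a benign law $P$ and a harmful law $Q$, with $\mathbb E_P\ell\le b<\mathbb E_Q\ell$. With natural logarithms, put
$$I=\mathrm{KL}(Q\|P),\qquad J=\max_{0\le\kappa\le1}\mathbb E_Q\log(1-\kappa+\kappa\ell/b).$$
Then $J=\min\{\mathrm{KL}(Q\|R):\mathbb E_R\ell\le b\}$ (Honda and Takemura, 2010; see Lemma A.1). Hence $0<J\le I\le\infty$. For a binary loss with $Q$-mean $q$, $J$ is the Bernoulli divergence $\mathrm{kl}(q,b)$.

**The goal.** Let $\delta\le1/2$, let $1\le S\le N$ be integers, and put
$$\lambda=\log(N/\delta),\qquad m=\lceil\lambda^2\rceil .$$
We assume $N\ge\lambda^3$. A *scenario* is a deployment with a deterministic onset $\nu\in[m,N]$ such that:

1. Up to query $\nu$, (1) holds and there are at most $S-1$ silent switches.
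2. $P_t=P$ for $\nu-m<t\le\nu$, and $P_t=Q$ for $t>\nu$.
3. The queries after $\nu-m$ have allowance $b$, with no refresh declared between them.

The earlier laws, allowances, switch times and declarations may depend on the whole history. The criterion is
$$\mathcal D(\tau)=\sup_{\text{scenarios}}\mathbb E[\tau-\nu\mid\tau>\nu].$$
All limits are as $\lambda\to\infty$, with $P,Q,\ell,b$ fixed.

**Scope.** Validity needs only (1). The delay law concerns piecewise-stationary traffic with immediate labels and a given current allowance. We do not optimize computation or the constants in the remainder.

## 3 Proposed method: pattern spending

### 3.1 Describe the recent past by patterns

Fix maps $\varphi_k:\mathcal Z\to A_k$ onto finite sets, for $k\ge1$, whose partitions are nested and generate the $\sigma$-field of $\mathcal Z$. If $\mathcal Z$ is finite, take the identity.

A window of consecutive queries is *clean* if no refresh is declared between two of them. Split a window into a *context* of $y\ge0$ queries followed by a *suffix* of $x\ge0$ queries. Its *pattern* at resolution $k$ is $\pi=(k,U,V)$, where $U$ and $V$ are the count vectors of $\varphi_k(Z_t)$ on the two parts. The pattern *occurs at $t$* if a clean window ending at $t$ has it. Let $c_t(\pi)$ be its number of occurrences at times $1,\dots,t$.

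### 3.2 Pay each occurrence according to its count

Define
$$\omega(\pi)=\frac1{k(k+1)}\cdot\frac1{(y+1)^{|A_k|+1}(y+2)}\cdot\frac1{(x+1)^{|A_k|+1}(x+2)},$$
$$\beta(j)=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}.$$
There are at most $(x+1)^{|A_k|}$ count vectors with total $x$, so $\sum_\pi\omega(\pi)\le1$. Also $\sum_{j\ge1}\beta(j)=1$. After query $t$, release the share
$$w_t=\sum_{\pi\text{ occurring at }t}\omega(\pi)\,\beta(c_t(\pi)).$$
On every path, $\sum_tw_t\le1$. The empty pattern occurs at every time, so $w_t\ge\beta(t)/8$. The rule thus contains ordinary spending by time.

### 3.3 Monitor with one wealth process

Each released share is bet on all later queries:
$$W_{s,t}=\int_0^1\prod_{u=s+1}^t\Bigl(1-\kappa+\kappa\frac{M_u}{b_u}\Bigr)d\kappa,\qquad E_t=1-\sum_{s\le t}w_s+\sum_{s\le t}w_sW_{s,t}.$$
The alarm time is $\tau^\star=\inf\{t:E_t\ge1/\delta\}$. The monitor uses none of $P,Q,N,S$.

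## 4 Theoretical guarantees

Proposition 4.1 gives validity, and Theorem 4.2 gives the optimal delay. Two further results show how the answer changes when the drift or the monitor is restricted.

### 4.1 The alarm is valid under arbitrary refresh

**Proposition 4.1 (Validity).** *There are $\mathcal F_t^{\rm pre}$-measurable bets $\alpha_t\in[0,1/b_t]$ with $E_t=E_{t-1}\{1+\alpha_t(M_t-b_t)\}$ and $E_0=1$. Hence $\tau^\star$ is $\delta$-valid.*

*Proof.* Since $W_{t,t}=1$, we have $E_t-E_{t-1}=v_t(M_t-b_t)/b_t$, where
$$v_t=\sum_{s<t}w_s\int_0^1\kappa\prod_{u=s+1}^{t-1}\Bigl(1-\kappa+\kappa\frac{M_u}{b_u}\Bigr)d\kappa\in[0,E_{t-1}].$$
This gives the bets. Under (1), $E$ is a nonnegative supermartingale, and Ville's inequality applies. ∎

Suppose that (1) holds only while certificates are correct, and that their conditional failure probabilities total at most $\delta_{\rm cal}$. The composition theorem of Dubey and Huo then bounds the false-alarm probability of any wealth of this form by $\delta+\delta_{\rm cal}$. Pattern spending can therefore be used in their protocol as it stands.

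### 4.2 The two-clock theorem

**Theorem 4.2 (Optimal delay).** *With $1/\infty=0$, let*
$$\Delta=\frac{\log(N/S)}I+\frac{\log(S/\delta)}J .$$
*The following hold uniformly over the $N,S,\delta$ of Section 2.*

*(a) Pattern spending satisfies $\mathcal D(\tau^\star)\le\Delta+o(\lambda)$.*

*(b) Every $\delta$-valid monitor, even one designed for $P,Q,N,S$, satisfies $\mathcal D(\tau)\ge\Delta-o(\lambda)$.*

*(c) If $\mathcal Z$ is finite and $I<\infty$, both remainders are $O(\log\lambda)$.*

*When $S=1$, the lower bound also holds for the delay averaged over $m\le\nu\le N$, with i.i.d. traffic from $P$ before the onset.*

**Why it holds: the monitor first notices the change and then confirms the harm.** After $\log(N/S)/I$ harmful queries, the current pattern has occurred at most about $S$ times. It releases a share of about $1/S$, which grows to $1/\delta$ in another $\log(S/\delta)/J$ queries.

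The second stage discards the evidence from the first, and the converse shows that this is unavoidable. Within $N$ queries, benign traffic imitates $Q$ for about $(\log N)/I$ steps by chance. An operator can wait for such a stretch and then move to the acceptable law nearest to $Q$. The monitor must stay silent in that deployment, so the stretch counts for nothing. Repeating this $S/2$ times divides both the waiting time and the error budget.

**Why it matters: it prices each way in which a deployment ages.** Doubling its length adds $(\log2)/I$ to $\Delta$. Doubling $S$ adds $(\log2)(1/J-1/I)$. Declared refreshes add nothing at a given allowance. Moreover, $I$ is computed on the whole record. Unlabeled features therefore shorten the first stage, although they cannot establish harm.

### 4.3 History-selected drift costs more than scheduled drift

For the remaining results, the record is a binary miss and the allowance is constant. We take $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$ with $0<p<b<q<1$.

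Call a monitor *schedule-valid* if its false-alarm probability is at most $\delta$ whenever the misses are independent with deterministic means $p_t\le b$. A *nearly stationary scenario* has an onset $\nu\in[0,N]$, conditional miss probabilities within $1/\lambda$ of $p$ up to $\nu$, and i.i.d. $\mathrm{Bern}(q)$ misses afterwards. Let $\mathcal D^{\rm sch}$ be the smallest worst-case conditional mean delay of a schedule-valid monitor over these scenarios.

**Theorem 4.3 (Scheduled drift).** *Suppose $(\log N)/\lambda\to\theta\in(0,1)$. For $D>\theta/I$, let $x_D$ be the larger of $b$ and the root $x\in(p,q)$ of $D\,\mathrm{kl}(x,p)=\theta$. Let $D^\star$ be the unique solution of*
$$D\,\{J-\mathrm{kl}(x_D,b)\}=1-\theta. \tag{2}$$
*Then $\mathcal D^{\rm sch}/\lambda\to D^\star$, and*
$$D^\star<\frac\theta I+\frac{1-\theta}J .$$
*If $\operatorname{logit}q-\operatorname{logit}b\le\operatorname{logit}b-\operatorname{logit}p$, the limit is the same when the traffic before the onset is restricted to be exactly i.i.d.*

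**Why it matters: the timing of a change can cost more than the number of changes.** For $S=1$, the proof of Theorem 4.2(b) uses only null deployments with at most one switch. Guarding against that one history-selected switch is strictly more expensive here than guarding against every schedule.

### 4.4 Monotone monitors have only the slow clock

A monitor is *monotone* if, for each seed, turning a covered query into a miss never postpones the alarm. Every mixture of fixed stakes with deterministic start-time weights is monotone, including the start-time mixture of Dubey and Huo.

**Proposition 4.4 (Monotone barrier).** *Fix $\epsilon\in(0,1)$ and put $n=\lfloor(1-\epsilon)\lambda/J\rfloor$. Let $\mathbb P_{p,\nu}$ be the law of independent misses with mean $p$ up to $\nu$ and mean $q$ afterwards. Every monotone schedule-valid monitor satisfies*
$$\frac1N\sum_{\nu=1}^N\mathbb P_{p,\nu}(\tau\le\nu+n)\le\delta+o(1).$$

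The ratio $I/J$ tends to infinity as $q\downarrow b$. To obtain that gain, a monitor must sometimes alarm later because it has seen more misses. Pattern spending does so when an earlier burst has made the current burst familiar.

## 5 A numerical illustration

Dubey and Huo evaluate their bound at $b=.175$, $q=.215$ and $\delta=.025$. Take $N=10^6$ and a benign miss rate $p=.10$. Then $I\approx.0573$ and $J\approx.00524$.

| Setting | Leading delay | Approximate value |
|---|---|---|
| Scheduled drift | $D^\star\lambda$ | 700 |
| History-selected drift, $S=1$ | $\Delta$ | 945 |
| History-selected drift, $S=100$ | $\Delta$ | 1,740 |
| Monotone barrier | $\lambda/J$ | 3,340 |

These are leading terms only. The remainder for the universal weights of Section 3 is substantial at this horizon, so the table does not predict their finite-sample performance. We ran no experiments.

## 6 Conclusion

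An anytime-valid risk monitor can pay for its age at the rate at which harm differs from recent traffic. The slower rate set by the allowance applies only to the confidence level and to silent switches, and no monitor improves on this split. Dependent traffic within a regime and practical choices of weights remain open. So does scheduled drift with exactly i.i.d. traffic outside the logit condition.

## Appendix A: Proofs

Constants $C$ may depend on $P,Q,\ell,b$ and on quantities fixed in each proof. They never depend on $N,S,\delta$ or the scenario. We take $\lambda$ sufficiently large.

### A.1 Three elementary lemmas

**Lemma A.1 (Optimal bet).** *Let $\kappa^\star$ attain $J$, and put $f=1-\kappa^\star+\kappa^\star\ell/b$. Then $J>0$, $f\le1/b$ and $\mathbb E_Q[1/f]\le1$. There is a law $R$ with $\mathbb E_R\ell\le b$ and $Q\le fR$ as measures.*

*Proof.* The objective has positive derivative at $0$, so $J>0$ and $f>0$ $Q$-almost surely. Let $f'$ be $1$ or $\ell/b$. Optimality gives $\mathbb E_Q\log(1-t+tf'/f)\le0$ for $t\in(0,1)$. Dividing by $t$ and applying Fatou's lemma as $t\downarrow0$ gives $\mathbb E_Q[f'/f]\le1$. Let $R$ be the measure $Q/f$, with the missing mass placed at $z_0$. ∎

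In particular $\mathrm{KL}(Q\|R)\le J$. Any $R'$ with $\mathbb E_{R'}\ell\le b$ has $\mathbb E_{R'}f\le1$, so $\mathrm{KL}(Q\|R')\ge J$ by the variational formula. This proves the identity in Section 2.

**Lemma A.2 (First passage).** *Let $X_i$ be i.i.d. with mean $\mu\in(0,\infty)$ and $\mathbb Ee^{-X_1}\le1$. For $a\le\lambda$, let $T=\min\{x\ge0:\sum_{i\le x}X_i\ge a\}$. Then $\mathbb P(T>y)\le e^{\lambda/2}\rho^y$ for a constant $\rho<1$. Moreover, $\mathbb ET^2=O(\lambda^2)$ and $\mathbb ET\ge a/\mu$. If $X_1\le c$, then $\mathbb ET\le(a^++c)/\mu$.*

*Proof.* Put $\rho=\mathbb Ee^{-X_1/2}$. Cauchy–Schwarz gives $\rho\le1$, and equality would force $X_1=0$. The tail bound is Markov's inequality for $\exp(-\frac12\sum_{i\le y}X_i)$, and it implies the second-moment bound. The remaining claims follow from Wald's identity. ∎

**Lemma A.3 (Confirmation).** *Let $\sigma\ge1$ be a finite stopping time after which $P_t=Q$ and $b_t=b$. With $B=\log\{1/(\delta w_\sigma)\}$,*
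$$\mathbb E[(\tau^\star-\sigma)^+\mid\mathcal F_\sigma]\le B/J+C\log(B+2).$$

*Proof.* The integrand of $W_{\sigma,\sigma+y}$ is a nonnegative combination of the terms $\kappa^j(1-\kappa)^{y-j}$. Each term is at most $\binom yj^{-1}$ and has integral $\{(y+1)\binom yj\}^{-1}$. This gives the universal-portfolio bound
$$E_{\sigma+y}\ge w_\sigma W_{\sigma,\sigma+y}\ge\frac{w_\sigma}{y+1}\prod_{i\le y}f(Z_{\sigma+i}).$$
So $\tau^\star\le\sigma+T$, where $T$ is the first $y$ with $\sum_{i\le y}\log f(Z_{\sigma+i})\ge B+\log(y+1)$.

Put $t_j=\mathbb E[T\wedge j\mid\mathcal F_\sigma]$. Wald's identity and Jensen's inequality give
$$Jt_j\le B+\log(t_j+1)+\log(1/b).$$
Thus $t_j\le C(B+1)$. Substitute this into the logarithm and let $j\to\infty$. ∎

### A.2 The upper bound in Theorem 4.2

Call $g:A_k\to[0,G]$ a *witness* if, as a function of $\varphi_k(Z)$,
$$\mathbb E_Pg\le1,\qquad\mathbb E_Q[1/g]\le1,\qquad I_g:=\mathbb E_Q\log g>0 .$$
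We prove that every witness gives
$$\mathcal D(\tau^\star)\le\frac{\log(N/S)}{I_g}+\frac{\log(S/\delta)}J+O(\log\lambda). \tag{3}$$

This suffices. If the quantized $Q$ is absolutely continuous with respect to the quantized $P$ and differs from it, their likelihood ratio is a witness with $I_g$ equal to the quantized divergence. Otherwise, if some symbol has positive $Q$-mass and zero $P$-mass, take $g=G$ on that symbol and $g=1$ elsewhere. This makes $I_g$ arbitrarily large. The quantized divergences increase to $I$, so (3) implies (a). The identity quantizer gives the upper half of (c).

**Step 1: wait for a rare pattern.** Fix a scenario and put $a=\log(N/S)$. Let $T$ be the first passage over $a$ of the sums of $\log g$ along the queries after $\nu$, and set $\sigma=\nu+T$. By Lemma A.2,
$$\mathbb ET\le a/I_g+C,\qquad\mathbb ET^2=O(\lambda^2).$$
Let $\pi=(k,U,V)$ be the pattern with context $(\nu-m,\nu]$ and suffix $(\nu,\sigma]$. It occurs at $\sigma$ and is independent of $\mathcal F_{\nu-m}$.

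Write $\hat P=U/m$. Let $P'$ be any law on $A_k$, at total variation distance $v$ from $\hat P$. Under i.i.d. sampling from $P'$, the method of types and Pinsker's inequality bound the probability of $U$ by
$$e^{-m\mathrm{KL}(\hat P\|P')}\le e^{-2mv^2}.$$
Every sequence with count vector $V$ has $\prod g\ge e^a$. So the probability of $V$ is at most
$$e^{-a}(\mathbb E_{P'}g)^T\le\exp\{-a+T(\mathbb E_{\hat P}g-1)+TGv\}.$$
Maximizing over $v$ shows that, under every i.i.d. law, $\pi$ has probability at most $e^{-a+Y}$, where
$$Y=T\,(\mathbb E_{\hat P}g-1)^++\frac{G^2T^2}{8m}.$$
The variables $T$ and $\hat P$ are independent, and $\mathbb E(\mathbb E_{\hat P}g-1)^+\le G/\sqrt m$. Since $m\ge\lambda^2$, we obtain $\mathbb EY=O(1)$.

**Step 2: count its occurrences.** Among the occurrences up to $\sigma$, at most $m+T$ end after $\nu-m$. At most $(S-1)(m+T)$ of the others contain a silent switch. Let $K(\pi)$ count the rest. They end by $\nu-m$ and, being clean, have a constant law $P_t$.

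For a fixed word $(a_1,\dots,a_j)$, successive conditioning from the last letter to the first gives
$$\mathbb P\bigl(\varphi_k(Z_{t+i})=a_i,\ P_{t+i}=P_{t+1}\ \text{for all }i\le j\bigm|\mathcal F^{\rm pre}_{t+1}\bigr)\le\prod_{i\le j}P_{t+1}(\varphi_k=a_i).$$
Sum over the words of a fixed pattern and over at most $N$ windows. The function $K(\cdot)$ is $\mathcal F_{\nu-m}$-measurable, and hence independent of $\pi$. Therefore
$$\mathbb E[K(\pi)\mid\pi]\le Ne^{-a+Y}=Se^Y .$$
By Jensen's inequality, $\mathbb E\log(1+K(\pi)/S)\le\log2+\mathbb EY=O(1)$. The three kinds of occurrence together give
$$c_\sigma(\pi)\le S\,(m+T)\,(1+K(\pi)/S).$$

**Step 3: confirm.** We have $w_\sigma\ge\omega(\pi)\beta(c_\sigma(\pi))$ and $c_\sigma(\pi)\le N+T$. Also
$$\log\frac1{\omega(\pi)}\le C\log(m+T+2),\qquad\log\frac1{\beta(j)}\le\log j+2\log\log(j+2)+C .$$
Hence $\log\{1/(\delta w_\sigma)\}\le\log(S/\delta)+Y'$ for some $Y'\ge0$ with $\mathbb EY'=O(\log\lambda)$.

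The event $\{\tau^\star>\nu\}$ lies in $\mathcal F_\nu$ and is independent of $T$. Lemma A.3 gives
$$\mathbb E[\tau^\star-\nu;\ \tau^\star>\nu]\le\mathbb P(\tau^\star>\nu)\Bigl\{\mathbb ET+\frac{\log(S/\delta)}J\Bigr\}+O(\log\lambda).$$
Validity gives $\mathbb P(\tau^\star>\nu)\ge1/2$, and dividing proves (3). ∎

### A.3 The lower bound in Theorem 4.2

We use the constant allowance $b$ and no declarations. Replacing $S$ by $\min\{S,\lfloor N/\lambda^3\rfloor\}$ shrinks the scenario class and changes $\Delta$ by $O(\log\lambda)$. So assume $S\le N/\lambda^3$.

Use $\lceil S/2\rceil$ consecutive blocks of length $L=\lfloor N/\lceil S/2\rceil\rfloor$. Put $n=\lceil C_0\lambda\rceil$, with $C_0$ chosen below. Inside a block, measure time from its start. The *candidate onsets* are $m\le\nu\le L-2n$, and their number $H$ is at least $L/2$.

**Step 1: define the two passage times.** Suppose first that $I<\infty$, and put $r=dQ/dP$. Since $\mathbb E_Q(\log r)^+<\infty$, there is a positive $u=o(\lambda)$ with
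$$\epsilon_\lambda:=n\,Q(\log r>u)\to0 .$$
In case (c), take $u=\log\max r$, so that $\epsilon_\lambda=0$. Set
$$a=\log\frac H{n\lambda}-u,\qquad W=\frac S{4\delta\lambda(\lambda+1)},\qquad a'=\log(bW).$$

For a candidate $\nu$, define the following.

- $T_\nu$ is the first passage over $a$ of the sums of $\log r$ after $\nu$.
- $\sigma_\nu=\nu+T_\nu$, and $\Lambda_\nu=\prod_{\nu<t\le\sigma_\nu}r(Z_t)$.
- $T'_\nu$ is the first passage over $a'$ of the sums of $\log f$ after $\sigma_\nu$.
- $A_\nu=\{T_\nu\le n,\ \Lambda_\nu\le H/(n\lambda)\}$, and $A'_\nu=A_\nu\cap\{T'_\nu\le n\}$.

If $I=\infty$, take $T_\nu=0$, $\Lambda_\nu=1$ and $u=\epsilon_\lambda=0$.

Let $\mathbb P_\nu$ denote i.i.d. sampling from $P$ up to $\nu$ and from $Q$ afterwards. By Lemma A.2, a large constant $C_0$ ensures
$$\mathbb P_\nu\bigl((A'_\nu)^c\bigr)\le\epsilon_\lambda+Ce^{-\lambda},\qquad\mathbb E_\nu\bigl[(T_\nu+T'_\nu)\wedge2n\bigr]\ge\frac aI+\frac{a'}J-1. \tag{4}$$

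**Step 2: build a harmless imitation.** Within a block define the adapted process
$$h_t=\frac1H\sum_\nu\Lambda_\nu\,\mathbf 1\{A_\nu,\ \sigma_\nu=t\}.$$
Under i.i.d. sampling from $P$, a change of measure gives $\mathbb E\sum_th_t\le1$.

Draw $\xi$ uniformly from $[0,\lambda+1]$, independently of everything else. Sample from $P$ until the first time $\zeta$ at which $\sum_{s\le\zeta}h_s\ge\xi$. For the rest of the block, sample from the law $R$ of Lemma A.1. On the event
$$\Gamma_t=\Bigl\{\sum_{s\le t}h_s\le\lambda+1\Bigr\},$$
the conditional probability of $\zeta=t$ given the underlying $P$-sample is $h_t/(\lambda+1)$.

Independent copies of this block form a deployment satisfying (1). So some block contains the alarm with probability at most $2\delta/S$. Condition on no alarm before that block, an event of probability at least $1/2$. The earlier blocks then act as an independent seed for a monitor on this block, which we again call $\tau$. Writing $\mathbb P_0$ for the imitation law,
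$$\mathbb P_0(\tau\le L)\le4\delta/S. \tag{5}$$

The earlier blocks contribute at most $2(\lceil S/2\rceil-1)\le S-1$ silent switches, counting the returns to $P$. Following them with $\mathbb P_\nu$ therefore gives a scenario. Validity also gives $\mathbb P_\nu(\tau>\nu)\ge1/2$.

**Step 3: early alarms are rare.** Put $F_\nu=A'_\nu\cap\{\nu<\tau\le\sigma_\nu+T'_\nu\}$. We claim that
$$\frac1H\sum_\nu\mathbb P_\nu(F_\nu)\le\frac2\lambda. \tag{6}$$

If $a'\le0$, then $T'_\nu=0$. Changing measure to i.i.d. $P$ bounds the left side by
$$\frac1{n\lambda}\sum_\nu P^{\otimes L}(\nu<\tau\le\nu+n)\le\frac1\lambda .$$

Now let $a'>0$. At most $2n$ candidates contribute to $h_t$ for $t\in(\nu,\nu+n]$, and each contributes at most $1/(n\lambda)$. Their total is at most one. Markov's inequality for $\sum_{s\le\nu}h_s$ therefore gives
$$\mathbb P_\nu(A_\nu\cap\Gamma_{\sigma_\nu}^c)\le1/\lambda .$$

Let $\psi_t(Z_1,\dots,Z_t)$ be the probability of $\tau\le L$ when these records are followed by i.i.d. records from $R$. At the second passage time, the product of $f$ is at most $e^{a'}/b=W$. Use $Q\le fR$ after $\sigma_\nu$, and $Q=rP$ between $\nu$ and $\sigma_\nu$. This gives
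$$\mathbb P_\nu(F_\nu\cap\Gamma_{\sigma_\nu})\le W\sum_t\mathbb E_P\bigl[\Lambda_\nu\mathbf 1\{A_\nu,\sigma_\nu=t\}\mathbf 1_{\Gamma_t}\psi_t\bigr].$$
Average over $\nu$, and use the law of $\zeta$ together with (5):
$$\frac1H\sum_\nu\mathbb P_\nu(F_\nu\cap\Gamma_{\sigma_\nu})\le W\sum_t\mathbb E_P[h_t\mathbf 1_{\Gamma_t}\psi_t]\le W(\lambda+1)\,\mathbb P_0(\tau\le L)\le\frac1\lambda .$$
This proves (6).

**Step 4: take expectations.** On $\{\tau>\nu\}\cap A'_\nu\cap F_\nu^c$, the delay exceeds $T_\nu+T'_\nu$. This sum is independent of $\{\tau>\nu\}$. Hence
$$\mathbb E_\nu[\tau-\nu\mid\tau>\nu]\ge\mathbb E_\nu[(T_\nu+T'_\nu)\wedge2n]-4n\bigl\{\mathbb P_\nu((A'_\nu)^c)+\mathbb P_\nu(F_\nu)\bigr\}.$$
We have $a\ge\log(N/S)-u-O(\log\lambda)$ and $a'\ge\log(S/\delta)-O(\log\lambda)$. By (4) and (6), the average delay over the candidates is at least
$$\Delta-O(\log\lambda+u+\lambda\epsilon_\lambda).$$
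This proves (b) and the lower half of (c).

When $S=1$ there is only one block. Including the $2n$ omitted onsets lowers the bound on the average by $O(n\lambda/N)=O(1)$, which proves the final claim. ∎

### A.4 Proof of Theorem 4.3

As $D$ increases from $\theta/I$, the point $x_D$ moves continuously from $q$ down to $b$. The left side of (2) thus increases strictly from $0$ to $\infty$, and $D^\star$ is well defined.

**Strict inequality.** The function $\mathrm{kl}(x,b)-(J/I)\,\mathrm{kl}(x,p)$ is convex because $J<I$. It is negative at $b$ and zero at $q$, so it is negative on $[b,q)$. It follows that $D\,\mathrm{kl}(x_D,b)<\theta J/I$, trivially so when $x_D=b$. At $D=\theta/I+(1-\theta)/J$, the left side of (2) therefore exceeds $1-\theta$.

**Upper bound.** Fix $D>D^\star$, put $n=\lceil D\lambda\rceil$, and let $B_n$ be the $\mathrm{Bin}(n,b)$ mass function. Let $K_t$ count the misses in $(t-n,t]$. Let $k_t$ be the smallest integer that is at least $nb$ and exceeds every $K_s$ with $n\le s\le t-n$. The *gap rule* alarms at $t\ge n$ if
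$$K_t\ge k_t\quad\text{and}\quad B_n(K_t)\le\eta\,B_n(k_t),\qquad\text{where }\eta=\frac\delta{2n(n+1)^2}.$$

Under any schedule, $\mathbb P(K_t=k)$ is proportional to the $k$th elementary symmetric polynomial $e_k$ in the odds of the $p_i$. These satisfy $(k+1)e_{k+1}\le(n-k)\frac b{1-b}e_k$. Hence, for $k\le k'\le n$,
$$\mathbb P(K_t=k')\le\mathbb P(K_t=k)\,B_n(k')/B_n(k). \tag{7}$$
Since $k_t$ is determined before the window starts, the rule fires at $t$ with probability at most $(n+1)\eta\,\mathbb P(K_t=k_t)$.

For each $k$, the times with $K_t=k_t=k$ lie within $n$ consecutive queries. So $K_t=k_t$ happens at most $n(n+1)$ times on any path, and the total false-alarm probability is at most $\delta/2$.

Run the gap rule together with pattern spending at level $\delta/2$. The combination is schedule-valid. In a nearly stationary scenario, the conditional law of a pre-change window is within a factor $(1+C/\lambda)^n=O(1)$ of $P^{\otimes n}$ in both directions. So (7) holds conditionally up to a constant, and $\mathbb P(\tau\le\nu)=O(\delta)=o(1)$.

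Choose $x\in(x_D,q)$ with $D\{J-\mathrm{kl}(x,b)\}>1-\theta$. The probability that some pre-change window has at least $nx$ misses is at most $Ne^{-n\,\mathrm{kl}(x,p+1/\lambda)}=o(1)$. Also $K_{\nu+n}/n\to q$ in probability. Therefore, with probability $1-o(1)$, we have $K_{\nu+n}\ge k_{\nu+n}$ and
$$B_n(K_{\nu+n})/B_n(k_{\nu+n})\le e^{-n\{J-\mathrm{kl}(x,b)\}+o(n)}\le\eta .$$
The gap rule then fires by $\nu+n$. Otherwise, Lemma A.3 and $w_t\ge\beta(t)/8$ bound the remaining mean delay by $O(\lambda)$. Thus $\mathcal D^{\rm sch}\le(D+o(1))\lambda$.

**Lower bound.** Fix $\theta/I<D<D^\star$, and put $n=\lfloor D\lambda\rfloor$ and $x=x_D$. Choose $\gamma>0$ with
$$D\{J-\mathrm{kl}(x,b)\}+\gamma(1+D)<1-\theta. \tag{8}$$
By the law of large numbers for the likelihood ratio, uniformly over events $F$,
$$\mathrm{Bern}(b)^{\otimes n}(F)\ge e^{-n(J+\gamma)}\{Q^{\otimes n}(F)-o(1)\}. \tag{9}$$
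If $x=b$, then (8) and (9) show that a change at $\nu=0$ is detected within $n$ queries with probability $o(1)$, and we are done.

Now let $x>b$. Put
$$v=\mathrm{kl}(x,p)-\mathrm{kl}(x,b)>0,\qquad\varepsilon=e^{-nv-\gamma\lambda}.$$
Take $\lfloor N/n\rfloor$ blocks of length $n$. Independently give each block miss rate $b$ with probability $\varepsilon$, and $p$ otherwise. This *planted law* is a mixture of schedules, so its alarm probability is at most $\delta$.

Let $d_j$ be the probability that the alarm falls in block $j$ when the earlier blocks follow the planted law and block $j$ follows $Q$. By (9),
$$\delta\ge\varepsilon e^{-n(J+\gamma)}\sum_j\{d_j-o(1)\}.$$
Since $n\,\mathrm{kl}(x,p)=\log N+o(\lambda)$, inequality (8) forces the average of the $d_j$ to be $o(1)$.

It remains to approximate the planted law by nearly stationary traffic. Let $\Lambda_i$ be the likelihood ratio of $\mathrm{Bern}(b)$ to $P$ after $i$ queries of a block. Define $s>1$ by
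$$\operatorname{logit}x=\operatorname{logit}p+s(\operatorname{logit}b-\operatorname{logit}p).$$
Tilting $P$ by $\Lambda_1^s$ gives $\mathrm{Bern}(x)$, so $\log\mathbb E_P\Lambda_1^s=sv-\mathrm{kl}(x,p)$. Thus
$$\mathbb E_P(\varepsilon\Lambda_n)^s=e^{-s\gamma\lambda+o(\lambda)}/N. \tag{10}$$

Let $\zeta$ be the first $i$ with $\varepsilon\Lambda_i>1/(2\lambda)$. For $i<\zeta$, the probability of the next miss given the observed past is
$$p+(b-p)\frac{\varepsilon\Lambda_i}{1-\varepsilon+\varepsilon\Lambda_i}\in[p,\,p+1/\lambda].$$
Modify each block by using rate $p$ after $\zeta$. The modified process is nearly stationary in its own filtration. Since $\Lambda_i^s$ is a submartingale under $P$, a block is modified with probability at most
$$\mathbb E_P[1+\varepsilon\Lambda_\zeta;\ \zeta\le n]\le(3\lambda)^s\,\mathbb E_P(\varepsilon\Lambda_n)^s .$$
By (10), the two laws are within $o(1)$ in total variation over all blocks. Some nearly stationary scenario therefore has $\mathbb P(\tau\le\nu+n)=o(1)$, and $\mathcal D^{\rm sch}\ge(D-o(1))\lambda$.

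Finally, the logit condition gives $s\le2$. Then $(\sqrt{1+y}-1)^2\le|y|^s$ for $y\ge-1$. The squared Hellinger distance between a planted block and $P^{\otimes n}$ is thus at most $2\,\mathbb E_P(\varepsilon\Lambda_n)^s$. By (10) and subadditivity, the planted law is within $o(1)$ of exactly i.i.d. traffic, and the same conclusion follows. ∎

### A.5 Proof of Proposition 4.4

Monotonicity and the usual coupling give $\mathbb P_{p,\nu}(\tau\le\nu+n)\le\mathbb P_{b,\nu}(\tau\le\nu+n)$. Let $\mathbb P_b$ denote i.i.d. $\mathrm{Bern}(b)$ misses. For any fixed $\gamma>0$, validity and (9) bound the last probability by
$$\delta+o(1)+e^{n(J+\gamma)}\,\mathbb P_b(\nu<\tau\le\nu+n).$$
The average of the last term over $\nu$ is at most $ne^{n(J+\gamma)}\delta/N$. This tends to zero when $(1-\epsilon)(J+\gamma)<J$. ∎

## Appendix B: Related work

**Risk monitoring.** Podkopaev and Ramdas (2022) pose the problem of alarming on harmful shifts while ignoring benign ones. Timans et al. (2025) monitor risk by betting. Dubey and Huo (2026) add certified refreshes and the late-onset bound that Theorem 4.2 improves. Their bound allows more general post-change behavior than our scenarios do.

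**Change detection.** Shin, Ramdas and Rinaldo (2024) build nonparametric detectors from betting processes under an average-run-length constraint. For bounded means under that constraint, Ram and Ramdas (2026) identify $J$ as the optimal rate in the worst case over pre-change laws. Under a lifetime false-alarm constraint with an i.i.d. null, Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026) establish the late-onset cost at rate $I$. Liu, Prinster and Orabona (2026) give a lower bound of the same order. Our converse differs from these in using a null law that reacts to the data.

**Sources of the techniques.** Tian and Ramdas (2021) save error budget by discarding conservative $p$-values. Zhao, Small and Su (2019) condition on passing a screen, and the likelihood-ratio comparison in the gap rule follows that idea. Weights that decrease with visit counts are familiar from exploration in reinforcement learning. The planted law, its Hellinger bound and the threshold $s=2$ come from sparse-mixture detection (Ingster, 1997; Donoho and Jin, 2004). Lemma A.1 is a standard instance of the duality between optimal bets and information projections (Larsson, Ramdas and Ruf, 2025).
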